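# Sharp Finite-Particle Convergence of Gaussian Particle Flow beyond Gaussian Targets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gaussian Particle Flow computes a variational Gaussian approximation by moving $N$ particles in $\mathbb R^D$ along a linear flow. Galy-Fajou, Perrone and Opper showed that for Gaussian targets it is exact with $D+1$ particles and relaxes exponentially. We extend this result to every smooth, strongly log-concave target and every $N\ge D+1$. The excess free energy decays at a dimension-free exponential rate to a level of order $\delta^2D^2/N$, and stays below that level for all later times. Here $\delta$ measures the variation of the Hessian and vanishes for Gaussian targets. The bound has no logarithmic factor, and we prove a matching lower bound: on a nearly Gaussian target, the limiting mean or variance of a single coordinate is wrong by order $\delta D/\sqrt N$. For Gaussian targets, we also show that the whole precision matrix contracts at the optimal rate $e^{-2t}$.

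**Keywords:** variational inference; Gaussian particle flow; finite-particle convergence; propagation of chaos

## 1. Introduction

Bayesian posteriors are rarely available in closed form, and a common remedy is to replace them by the closest Gaussian. Computing this *Variational Gaussian Approximation* **(VGA)** requires Gaussian expectations. Stochastic methods estimate them from fresh samples at every step. *Gaussian Particle Flow* **(GPF)** [1] draws one sample and moves it deterministically, trading gradient noise for a bias.

The main results of [1] concern Gaussian targets. There the bias vanishes once $N\ge D+1$, and the mean and the trace of the precision converge exponentially. Non-Gaussian targets were left as an open direction. They present two difficulties. The moments of the particles no longer obey closed equations, and the cloud can rotate so as to exploit its own sampling error. Does GPF still converge quickly, and how many particles does it need?

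We answer both questions for strongly log-concave targets. At a bounded condition number, order
$$D+\delta^2D^2/\varepsilon$$
particles bring the free energy within $\varepsilon$ of its minimum after a logarithmic time, and keep it there. Setting $\delta=0$ in the theorem recovers exact convergence with $D+1$ particles. We then construct targets on which the term $\delta^2D^2/\varepsilon$ cannot be improved.

## 2. Related Work

Let $p\propto e^{-\varphi}$ be the target. Up to a constant, the Kullback–Leibler divergence from $q=\mathcal N(m,C)$ to $p$ is the free energy
$$\mathcal F[q]=\mathbb E_q[\varphi]-\tfrac12\log\det C .$$

### 2.1. The Variational Gaussian Approximation

A minimizer $q_\star=\mathcal N(m_\star,C_\star)$ satisfies [2]
$$\mathbb E_{q_\star}[\nabla\varphi]=0,\qquad \mathbb E_{q_\star}[\nabla^2\varphi]=C_\star^{-1}.\tag{1}$$
In location–scale parameters, the expected potential inherits strong convexity and smoothness from $\varphi$ [3]. Lambert et al. [4] obtain convergence rates from convexity along optimal transport maps. Our proof uses both ideas.

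### 2.2. Natural Gradients

Chen et al. [5] compare Wasserstein, Stein and Fisher–Rao flows on Gaussians. Lai and Chen [6] prove affine-invariant rates for the Fisher–Rao flow and its discretizations. These guarantees use exact expectations or fresh samples.

### 2.3. Particle-Based VI

GPF is *Stein Variational Gradient Descent* **(SVGD)** with a centered bilinear kernel. Liu and Wang [7] showed that fixed points of linear-kernel SVGD match the moments of a Gaussian target.

The closest work is that of Liu, Ghosal, Balasubramanian and Pillai [8]. They prove linear convergence for strongly log-concave targets in the infinite-particle limit. Their finite-particle convergence and uniform-in-time propagation of chaos require a Gaussian target. Balasubramanian, Banerjee and Korba [9] extend such estimates to non-Gaussian initial laws, and to diffeomorphic images of Gaussians with a correspondingly transformed kernel. These arguments rest on closed moment equations.

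For general targets and richer kernels, [9–11] bound time averages of the empirical measure. Our bounds hold at each time, for the unmodified GPF, without moment closure.

### 2.4. Related Approaches

Deterministic variational inference [12] also fixes its sample in advance. With a triangular covariance factor and a log-concave target, the resulting problem is convex. GPF moves over all invertible factors, so its objective is nonconvex and depends on the orientation of the sample.

## 3. Gaussian Particle Flow with Finitely Many Particles

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\hat{\mathbb E}$ for the average over the $N$ particles. The letters $c,K$ denote positive universal constants that may change between occurrences. We assume $\varphi\in C^2$ and
$$\alpha I\preceq\nabla^2\varphi\preceq\beta I,\qquad \kappa=\frac\beta\alpha,\qquad \delta=\frac1\alpha\sup_{x,y}\|\nabla^2\varphi(x)-\nabla^2\varphi(y)\|,\tag{2}$$
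with $\alpha>0$. Thus $\delta\le\kappa-1$, and $\delta=0$ exactly for Gaussian targets.

### 3.1. From Particles to Parameters

Let $m,C$ be the empirical mean and covariance. GPF is the system
$$\dot x_i=\eta b+A(x_i-m),\qquad b=-\hat{\mathbb E}[\nabla\varphi(x)],\qquad A=I-\hat{\mathbb E}[\nabla\varphi(x)(x-m)^\top],\tag{3}$$
where $\eta>0$. Algorithm 2 of [1], with learning rates $(\eta h,h)$, is its Euler scheme with step $h$.

Assume that $C^0$ is invertible, which requires $N\ge D+1$. Write $x_i^0=m^0+\Gamma^0z_i$ with $\hat{\mathbb E}z=0$ and $\hat{\mathbb E}zz^\top=I$. Then $x_i^t=m^t+\Gamma^tz_i$, where $\dot m=\eta b$ and $\dot\Gamma=A\Gamma$. For $\theta=(m,\Gamma)$, the empirical free energy of [1] is
$$\hat{\mathcal F}(\theta)=U(\theta)-\log|\det\Gamma|,\qquad U(\theta)=\hat{\mathbb E}\,\varphi(m+\Gamma z).$$
Since $b=-\nabla_m\hat{\mathcal F}$ and $A=-(\nabla_\Gamma\hat{\mathcal F})\Gamma^\top$,
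$$\frac{d\hat{\mathcal F}}{dt}=-\mathcal D,\qquad \mathcal D=\eta|b|^2+|A|^2.\tag{4}$$
By (2), the sublevel sets of $\hat{\mathcal F}$ and $\mathcal F$ are compact in $\mathbb R^D\times GL(D)$. The flow therefore exists for all time and $C^t$ stays invertible.

Put $\Gamma_\star=C_\star^{1/2}$. Every parameter $\theta_O=(m_\star,\Gamma_\star O)$ with $O$ orthogonal represents $q_\star$. We measure the quality of the sample by
$$\mathcal E=\frac1\alpha\max_{O\in O(D)}|\nabla\hat{\mathcal F}(\theta_O)|^2.\tag{5}$$
This number does not depend on the choice of $\Gamma^0$ in the factorization above.

### 3.2. Relaxation of the Free Energy for Non-Gaussian Targets

Our error measure is the true excess free energy of the Gaussian that GPF returns:
$$\Delta^t=\mathrm{KL}[\mathcal N(m^t,C^t)\,\|\,p]-\mathrm{KL}[q_\star\|\,p].$$
The initialization enters through $L=\Delta^0+\beta^{-1}\operatorname{tr}\,(C^0)^{-1}$.

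**Theorem 1.** *Assume (2), $\eta\ge1/\beta$, $N\ge D+1$, and that $C^0$ is invertible.*

*(a) For every $t\ge0$,*
$$\Delta^t\le4\kappa^2L\,e^{-t/(112\kappa)}+452\,\kappa^3\mathcal E .$$

*(b) $\limsup_{t\to\infty}\Delta^t\le\kappa\mathcal E/2$.*

*(c) Let $\rho=\min(1,\alpha\eta)$ and $t_0=112\kappa\log(1+2\kappa L)$. If $226\kappa^2\mathcal E\le\rho$, then for $t\ge t_0$,*
$$\Delta^t\le14\kappa\,e^{-\rho(t-t_0)/4}+10\kappa^2\mathcal E/\rho .$$

*(d) Always $\mathcal E\le2\delta^2D$. If the initial particles are i.i.d. from any nondegenerate Gaussian, then for each $u\ge1$, with probability at least $1-e^{-u}$,*
$$\mathcal E\le K\delta^2\,\frac{D(D+u)}N .$$

*Parts (a) and (b) also hold for the Euler scheme at times $t=nh$, for all $h\le h_0$. The threshold $h_0>0$ depends on $\varphi,\alpha,\beta,\eta$ and an upper bound on $L$, but not on $N$.*

**Proof.** See Appendix A for the dynamics and Appendix B for part (d). □

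The condition on $\eta$ can always be met by enlarging $\beta$. Taking $u=D$, parts (b) and (d) give limiting accuracy $\varepsilon$ with probability at least $1-e^{-D}$ whenever
$$N\ge\max\{D+1,\ K\kappa\delta^2D^2/\varepsilon\}.$$
For $\eta\ge1/\alpha$, the rate in (c) is $1/4$ for every target. An asymptotic rate with little dependence on the target was suggested in [1] on the basis of the Gaussian case.

Theorem 1 also yields uniform-in-time propagation of chaos beyond Gaussian targets.

**Corollary 1.** *Assume (2), and draw the initial particles i.i.d. from a nondegenerate Gaussian $q^0$. Let $\hat q^t$ be their empirical measure, and let $\bar q^t$ be the infinite-particle flow started at $q^0$. Then $\sup_{t\ge0}W_2(\hat q^t,\bar q^t)\to0$ almost surely as $N\to\infty$.*

**Proof.** See Appendix C. □

### 3.3. Dynamics for Gaussian Targets

Theorem 2 of [1] controls the trace of the precision error, in which errors of opposite signs can cancel. The same rate holds for the whole matrix.

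**Theorem 2.** *If $p=\mathcal N(\mu,\Lambda^{-1})$ and $C^0$ is invertible, then for all $t\ge0$,*
$$|(C^t)^{-1}-\Lambda|\le e^{-2t}\,|(C^0)^{-1}-\Lambda| .$$

**Proof.** See Appendix D. □

Equality holds when $C^0$ commutes with $\Lambda$, the case solved explicitly in [8].

### 3.4. Fixed Points and the Number of Particles

The maximum over rotations in (5) might look pessimistic. The next theorem shows that the flow does find a rotation whose error has this order.

**Theorem 3.** *For every $\delta_0\in(0,1]$ and $D\ge3$, there is a target with $\kappa\le2$, $\delta\le\delta_0$ and $q_\star=\mathcal N(0,I)$ that has the following property. Let $\eta>0$ and $KD\le N\le e^{c\sqrt D}$, and draw the initial particles i.i.d. from any nondegenerate Gaussian. With probability at least $1-Ke^{-cD}$, the flow converges and its limit satisfies*
$$|m|+\|C-I\|\ge c\qquad\text{or}\qquad |m_1|+|C_{11}-1|\ge c\,\delta_0D/\sqrt N .$$
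*In particular, $\lim_{t\to\infty}\Delta^t\ge c\min\{1,\delta_0^2D^2/N\}$.*

**Proof.** See Appendix E. □

Suppose also that $\eta\ge1$ and $N\ge K\delta_0^2D^2$. With high probability, Theorem 1 then excludes the first alternative. The limiting error has exact order $\delta_0^2D^2/N$, and a single marginal already has an error of that order. This happens even if the particles are drawn from $q_\star$ itself.

## 4. Discussion

The exactness of GPF with $D+1$ particles is the case $\delta=0$ of a general bound. At a bounded condition number, the flow relaxes at a dimension-free rate to an error of order at most $\delta^2D^2/N$, and this order is attained.

Several questions remain. We have not optimized the powers of $\kappa$, and the step threshold $h_0$ is not explicit. The lower bound is proved in continuous time for $KD\le N\le e^{c\sqrt D}$, and it matches the upper bound when the latter is at most of constant order. The low-rank regime $N\le D$ is not treated here.

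## Appendix A. Proof of Theorem 1(a)–(c): Relaxation of the Free Energy

### A.1. Comparison with the Nearest Optimal Parameter

Whitening gives $\hat{\mathbb E}|m+\Gamma z|^2=|\theta|^2$. Hence $U$ is $\alpha$-strongly convex and $\beta$-smooth, as is its Gaussian counterpart. By (1), $\beta^{-1}I\preceq C_\star\preceq\alpha^{-1}I$.

Given $\theta$, take the polar decomposition $\Gamma_\star\Gamma=PO$, with $P\succ0$ and $O$ orthogonal. Both factors are smooth in $\Gamma$. Define
$$T=\Gamma_\star O\Gamma^{-1}=\Gamma_\star P^{-1}\Gamma_\star\succ0,\qquad W=|\theta-\theta_O|,\qquad G=\hat{\mathcal F}(\theta)-\hat{\mathcal F}(\theta_O).$$
Write $\mathsf B_f(\theta,\theta')=f(\theta)-f(\theta')-\langle\nabla f(\theta'),\theta-\theta'\rangle$, and put
$$B=\mathsf B_{\hat{\mathcal F}}(\theta,\theta_O)=\mathsf B_U(\theta,\theta_O)+(\operatorname{tr}T^{-1}+\log\det T-D),\qquad B'=\mathsf B_U(\theta_O,\theta).$$
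The bracket is nonnegative, so $B,B'\ge\alpha W^2/2$.

Since $\nabla\mathcal F(\theta_O)=0$, the gap $\Delta$ is given by the same expression as $B$, with $U$ replaced by its Gaussian counterpart. In particular, $\Delta\ge\alpha W^2/2$, so (1) characterizes the unique minimizer. Both potential terms lie in $[\alpha W^2/2,\beta W^2/2]$. Together with (5), this gives
$$B/\kappa\le\Delta\le\kappa B,\qquad |G-B|\le\sqrt{\alpha\mathcal E}\,W\le B/2+\mathcal E.\tag{A1}$$
Thus $H=G+\mathcal E$ satisfies $B/2\le H\le3B/2+2\mathcal E$.

Let $R=\nabla_\Gamma U(\theta)-\Gamma_\star^{-1}O$. A convex $\beta$-smooth function satisfies $|\nabla U(\theta)-\nabla U(\theta')|^2\le2\beta\,\mathsf B_U(\theta,\theta')$. Also, $\nabla_\Gamma U(\theta_O)-\Gamma_\star^{-1}O=\nabla_\Gamma\hat{\mathcal F}(\theta_O)$. Therefore
$$|R|^2\le4\beta\min(B,B')+2\alpha\mathcal E.\tag{A2}$$

### A.2. Two Differential Inequalities

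Let $\sigma_1\le\dots\le\sigma_D$ be the singular values of $\Gamma$. We penalize the small ones through
$$\omega=8\sqrt\beta,\qquad q_j=\Big(\frac1{\omega\sigma_j}-1\Big)_+,\qquad Q=\sum_jq_j^2 .$$

**Lemma A1.** *Along the flow, $\dot G\le-\mathcal D/2+\kappa\mathcal E$ and $\dot Q\le-Q+H/8+\mathcal E/32$.*

**Proof.** Set $\tilde A=\Gamma_\star A\Gamma_\star^{-1}$ and $\Omega=\dot OO^\top$, which is skew-symmetric. Differentiating $\Gamma_\star\Gamma=PO$ gives $\dot P+P\Omega=\tilde AP$. Subtracting the transpose,
$$P\Omega+\Omega P=\tilde AP-P\tilde A^\top .$$
In an eigenbasis of $P$, with eigenvalues $p_j$, this reads $\Omega_{jk}=(p_k\tilde A_{jk}-p_j\tilde A_{kj})/(p_j+p_k)$. Hence $|\Omega|^2\le2|\tilde A|^2\le2\kappa|A|^2$, and
$$\Big|\frac d{dt}\hat{\mathcal F}(\theta_O)\Big|\le\sqrt{\alpha\mathcal E}\,|\Gamma_\star\Omega|\le\sqrt{2\kappa\mathcal E}\,|A|\le\tfrac12|A|^2+\kappa\mathcal E .$$
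With (4), this proves the first claim.

Next, $Q$ is the trace of a $C^1$ function of $\Gamma\Gamma^\top$. If $u_j,v_j$ are the left and right singular vectors of $\Gamma$, then
$$\dot Q=-2\sum_j\frac{q_j}{\omega\sigma_j}\,u_j^\top Au_j=2\sum_jq_j\Big(\frac{u_j^\top(\nabla_\Gamma U)v_j}{\omega}-\frac1{\omega\sigma_j}\Big).$$
We have $u_j^\top(\nabla_\Gamma U)v_j\le\omega+u_j^\top Rv_j$, and $1/(\omega\sigma_j)=1+q_j$ whenever $q_j>0$. Thus
$$\dot Q\le2\sum_jq_j\big(u_j^\top Rv_j/\omega-q_j\big)\le-Q+\frac{|R|^2}{64\beta}.$$
Now apply (A2) and $B\le2H$. □

### A.3. The Dissipation Controls the Gap

**Lemma A2.** *At every $\theta$, we have $G\le21\kappa\mathcal D+Q+\mathcal E$ and $1-e^{-G}\le\mathcal D/\rho$.*

**Proof.** Let $\tau_1\ge\dots\ge\tau_D$ be the eigenvalues of $T$, with orthonormal eigenvectors $e_j$, and put $a_j=e_j^\top Ae_j$. Expanding $\hat{\mathcal F}(\theta_O)$ around $\theta$, with $\Gamma_\star O=T\Gamma$, gives the identity
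$$G=b^\top(m_\star-m)-B'+\sum_jh_j,\qquad h_j=(a_j-1)(\tau_j-1)+\log\tau_j.\tag{A3}$$
If $a_j<1$, maximizing over $\tau_j$ shows
$$h_j\le-a_j-\log(1-a_j).\tag{A4}$$

*First inequality.* Let $J=\{j:a_j>1/2,\ \tau_j>1\}$, so that $\#J\le4|A|^2$. For $j\notin J$ we have $h_j\le a_j^2$. Indeed, this follows from (A4) if $a_j\le1/2$, and otherwise $\tau_j\le1$ gives $h_j\le0$.

To treat $J$, note that
$$I-A=(\nabla_\Gamma U)\Gamma^\top=(I+RO^\top\Gamma_\star)T^{-1}.$$
Thus $1-a_j=(1+r_j)/\tau_j$, where $r_j=e_j^\top RO^\top\Gamma_\star e_j$ and $\sum_j r_j^2\le|R|^2/\alpha$. For $j\in J$,
$$h_j=-(1+r_j)(1-1/\tau_j)+\log\tau_j\le|r_j|+\log\tau_j .$$
Here $|r_j|\le2\kappa+r_j^2/(8\kappa)$. Comparing singular values in $T=\Gamma_\star O\Gamma^{-1}$ gives $\tau_j\le1/(\sqrt\alpha\,\sigma_j)\le8\sqrt\kappa(1+q_j)$, so $\log\tau_j\le3\kappa+q_j^2$. By (A2),
$$\sum_{j\in J}h_j\le5\kappa\,\#J+\frac{|R|^2}{8\beta}+Q\le20\kappa|A|^2+\frac{B'}2+\mathcal E+Q .$$
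Finally,
$$b^\top(m_\star-m)-B'/2\le|b|W-\alpha W^2/4\le|b|^2/\alpha\le\kappa\eta|b|^2 .$$
Substituting these bounds in (A3) proves the claim.

*Second inequality.* We may assume $|A|<1$, since otherwise $\mathcal D/\rho\ge1$. By (A4) and $\log(1+a)\le a$,
$$\sum_jh_j\le-\sum_j\log(1-a_j^2)\le-\log(1-|A|^2).$$
Then (A3) gives $G\le|b|^2/(2\alpha)-\log(1-|A|^2)$. Hence $1-e^{-G}\le|b|^2/(2\alpha)+|A|^2\le\mathcal D/\rho$. □

### A.4. Convergence in Continuous Time

Let $\lambda=1/(84\kappa)$ and $V=H+2\lambda Q$. Lemma A2 gives $\mathcal D/4\ge\lambda(H-Q-2\mathcal E)$. By Lemma A1,
$$\dot V\le-\frac{\mathcal D}4-\frac{3\lambda}4H-\lambda Q+2\kappa\mathcal E\le-\frac{\mathcal D}4-\frac V{112\kappa}+2\kappa\mathcal E.\tag{A5}$$
From (A1) and $Q\le\operatorname{tr}C^{-1}/(64\beta)$, we get $V^0\le2\kappa L+2\mathcal E$. Therefore
$$V^t\le2\kappa Le^{-t/(112\kappa)}+226\kappa^2\mathcal E.\tag{A6}$$
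Since $\Delta\le2\kappa V$, part (a) follows.

By (4) and compactness, every accumulation point of the flow has $b=0$ and $A=0$. At such a point, (A3) gives $G\le-\alpha W^2/2$. Then (A1) gives $B\le\sqrt{\alpha\mathcal E}\,W-\alpha W^2/2\le\mathcal E/2$, which proves (b).

For (c), (A6) gives $G^{t_0}\le2$. By Lemmas A1 and A2, $y=e^G-1$ satisfies
$$\dot y\le-(\rho/2-\kappa\mathcal E)\,y+\kappa\mathcal E .$$
As $\kappa\mathcal E\le\rho/4$, we obtain $G^t\le y^t\le7e^{-\rho(t-t_0)/4}+4\kappa\mathcal E/\rho$. The claim follows from $\Delta\le2\kappa(G+\mathcal E)$.

### A.5. Convergence in Discrete Time

Appendix B shows that $\mathcal E\le2\delta^2D$. Since $\Delta\le2\kappa V$, the set $\{V\le2\kappa L+226\kappa^2\mathcal E\}$ lies in a compact sublevel set of $\Delta$ that depends on the sample only through $L$.

On a compact neighborhood of that set, the field $v=(\eta b,A\Gamma)$ is bounded, $|v|^2$ is at most a constant times $\mathcal D$, and $\nabla V,\nabla\hat{\mathcal F}$ are Lipschitz. These constants do not depend on $N$, because $\nabla U$ is $\beta$-Lipschitz and $\nabla U(0)=(\nabla\varphi(0),0)$.

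For small $h$, the dissipation in (4) and (A5) therefore absorbs the Taylor remainder:
$$V(\theta+hv)\le\Big(1-\frac h{112\kappa}\Big)V(\theta)+2h\kappa\mathcal E,\qquad \hat{\mathcal F}(\theta+hv)\le\hat{\mathcal F}(\theta)-\frac h2\mathcal D .$$
By induction, the first inequality keeps the iterates in the set and gives (A6). The second forces $\mathcal D\to0$. Parts (a) and (b) follow as before. □

## Appendix B. Proof of Theorem 1(d): The Sampling Error

Let $\xi_1,\dots,\xi_N$ be i.i.d. $\mathcal N(0,I)$, with empirical mean $\bar\xi$ and covariance $\hat\Sigma$. We use two standard facts. A locally Lipschitz function $f$ of a standard Gaussian vector satisfies [13]
$$\|f-\mathbb Ef\|_{L^p}\le K\sqrt p\,\|\nabla f\|_{L^p}\qquad(p\ge2),\tag{A7}$$
and $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. If $u\ge1$ and $N\ge D+u$, then with probability at least $1-e^{-u}/2$ [14],
$$|\bar\xi|+\|\hat\Sigma-I\|\le K\sqrt{(D+u)/N}.\tag{A8}$$

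### B.1. A Law of Large Numbers over All Rotations

A direct covering of $O(D)$ would lose a logarithm. We avoid this loss by showing that most small rotations change a function little, and then using group invariance.

**Lemma A3.** *Let $f\in C^1(\mathbb R^D)$ satisfy $|\nabla f|\le w$, where $w$ is $\ell$-Lipschitz, $\mathbb Ew(\xi)\le\sigma$ and $0\le\ell\le\sigma$. For $v\ge D^2$, with probability at least $1-e^{-v}$,*
$$\sup_{O\in O(D)}|\hat{\mathbb E}f(O\xi)-\mathbb Ef(\xi)|\le K\big(\sigma\sqrt{v/N}+\ell v/N\big).$$

**Proof.** Define the norm $[X]=\sup_p\|X\|_{L^p}/(\sigma\sqrt p+\ell p)$, where $p\ge2$ ranges over the integers. If $X$ is centered and $[X]\le1$, expanding the exponential gives $\mathbb Ee^{sX}\le e^{Ks^2\sigma^2}$ for $|s|\le c/\ell$. So the average of $N$ independent copies satisfies
$$\mathbb P\Big(|\hat{\mathbb E}X|>K\big(\sigma\sqrt{x/N}+\ell x/N\big)\Big)\le2e^{-x}.\tag{A9}$$
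By (A7), $\|w\|_{L^p}\le\sigma+K\ell\sqrt p$ and $[f-\mathbb Ef]\le K$. Consider the right-invariant metric
$$d(O,O')=\|O-O'\|+[f(O\xi)-f(O'\xi)].$$

Fix $r\in(0,1]$. A volume comparison in $\mathbb R^{D\times D}$ covers $O(D)$ by at most $(3/r)^{D^2}$ operator-norm balls of radius $r$ centered in $O(D)$. Hence $\{\|O-I\|\le r\}$ has Haar measure at least $(r/3)^{D^2}$.

Draw $O$ uniformly from this set, independently of $\xi$. Its principal logarithm $\Omega$ is skew-symmetric, satisfies $\|\Omega\|\le2r$, and has a conjugation-invariant law. For fixed $y$, the vector $\Omega y$ is therefore rotationally symmetric in $y^\perp$, with length at most $2r|y|$. The moments of a coordinate on a sphere give, for any vector $a$,
$$\|a^\top\Omega y\|_{L^p(\Omega)}\le Kr|a||y|\min\big(1,\sqrt{p/D}\big)\le Kr|a|\big(\sqrt p+(|y|-\sqrt D)_+\big).$$
The pair $(\Omega,e^{s\Omega}\xi)$ has the law of $(\Omega,\xi)$, and $\|(|\xi|-\sqrt D)_+\|_{L^{2p}}\le K\sqrt p$. Integrating along $e^{s\Omega}\xi$, $0\le s\le1$, and applying Hölder's inequality,
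$$\|f(O\xi)-f(\xi)\|_{L^p(O,\xi)}\le\|\nabla f(\xi)^\top\Omega\xi\|_{L^p}\le Kr(\sigma\sqrt p+\ell p).$$
By Markov's inequality, the $L^p(\xi)$ norm exceeds twice this bound for at most a fraction $2^{-p}$ of the $O$. These fractions sum to $1/2$ over $p\ge2$.

By invariance, every $d$-ball of radius $Kr$ thus has Haar measure at least $\frac12(r/3)^{D^2}$. A maximal packing gives a $2Kr$-net with at most $2(3/r)^{D^2}$ points.

Now chain along these nets with $r=2^{-k}$, $k\ge0$. Level $k$ has at most $e^{K(k+1)D^2}$ centered increments, each of norm $[\cdot]$ at most $K2^{-k}$. At level $0$ these are the variables $f(O\xi)-\mathbb Ef$. Apply (A9) with $x$ a large multiple of $(k+1)v$. The failure probabilities sum to at most $e^{-v}$, and the deviations sum to the stated bound. The chains converge because $f$ is continuous and $d$ dominates the operator norm. □

### B.2. Application to the Gradient

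Let $g(y)=\nabla\varphi(m_\star+\Gamma_\star y)-\Gamma_\star^{-1}y$. Its Jacobian is $(\nabla^2\varphi-C_\star^{-1})\Gamma_\star$. By (1) and Gaussian integration by parts, $g$ is $\delta\sqrt\alpha$-Lipschitz, $\mathbb Eg(\xi)=0$ and $\mathbb Eg(\xi)\xi^\top=0$.

If $\delta=0$, then $g=0$ and $\mathcal E=0$. Otherwise, divide $g$ by $\delta\sqrt\alpha$, so that it is $1$-Lipschitz and
$$\mathcal E=\delta^2\max_O\big(|\hat{\mathbb E}g(Oz)|^2+|\hat{\mathbb E}g(Oz)z^\top|^2\big).$$
The constant function and the coordinates of $z$ are orthonormal under $\hat{\mathbb E}$. For any vectors $k_i$, Bessel's inequality gives
$$|\hat{\mathbb E}k|^2+|\hat{\mathbb E}kz^\top|^2\le\hat{\mathbb E}|k|^2.\tag{A10}$$
Since $|g(y)|^2\le\mathbb E|y-\xi|^2=|y|^2+D$, we obtain $\mathcal E\le2\delta^2D$.

This also proves the probabilistic bound when $N\le K(D+u)$. We may therefore assume that the right side of (A8) is at most $1/2$, and work on that event. Put $s^2=D(D+u)/N$. We claim that, except with probability $e^{-u}/2$,
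$$\sup_O\big(|\hat{\mathbb E}g(O\xi)|+|\hat{\mathbb E}g(O\xi)(O\xi)^\top|\big)\le Ks.\tag{A11}$$
It suffices to test against $1/2$-nets of unit vectors $a$ and of matrices $Y$ with $|Y|=1$. These have at most $5^D$ and $5^{D^2}$ elements. We use Lemma A3 with $v=10D(D+u)$, once for each $a$ and at most twice for each $Y$. The total failure probability is below $e^{-u}/2$.

For $f=a^\top g$, take $\sigma=1$ and $\ell=0$. This gives the bound $Ks$.

Given $Y$, let $\Pi$ project onto its leading $k=\min(D,\lfloor s^2\rfloor)$ left singular vectors. Then $Y'=(I-\Pi)Y$ satisfies $\|Y'\|\le\min(1,1/s)$. Split
$$g(y)^\top Yy=g(y)^\top Y'y+(\Pi g(y))^\top Yy .$$

- The first term has mean zero, and its gradient is bounded by $w=|Y'y|+|Y'^\top g(y)|$. The variance bound above lets us take $\sigma=2$, and we may take $\ell=2\min(1,1/s)$. Its empirical average is thus at most $Ks$ in absolute value, uniformly in $O$.
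- The second term vanishes if $k=0$. Otherwise, apply the lemma to $f=|\Pi g|^2$, for which $\mathbb Ef\le k$, $w=2|\Pi g|$, $\sigma=2\sqrt k$ and $\ell=2$. As $k\le s^2$, we get $\sup_O\hat{\mathbb E}|\Pi g(O\xi)|^2\le Ks^2$. Since $\hat{\mathbb E}|YO\xi|^2\le2$, Cauchy–Schwarz again gives $Ks$.

This proves (A11). For a Gaussian initialization, we may take $z_i=\hat\Sigma^{-1/2}(\xi_i-\bar\xi)$. By (A8),
$$\hat{\mathbb E}|z-\xi|^2=|I-\hat\Sigma^{1/2}|^2+|\bar\xi|^2\le Ks^2 .$$
By (A10), replacing $g(Oz)$ by $g(O\xi)$ changes each of the two averages defining $\mathcal E$ by at most $Ks$. Finally,
$$\hat{\mathbb E}g(O\xi)z^\top=\big(\hat{\mathbb E}[g(O\xi)\xi^\top]-\hat{\mathbb E}[g(O\xi)]\,\bar\xi^\top\big)\hat\Sigma^{-1/2}$$
has norm at most $Ks$ by (A11). Hence $\mathcal E\le K\delta^2s^2$. □

## Appendix C. Proof of Corollary 1: Propagation of Chaos

We separate short and long times, as in [9]. Enlarge $\beta$ if needed so that $\eta\ge1/\beta$. Take $z_i$ as in Appendix B, and let $\epsilon_N$ be the $W_2$ distance from their empirical law to $\mathcal N(0,I)$. Almost surely, $\epsilon_N\to0$ and the initial parameters converge. Since $\nabla\varphi$ is Lipschitz, an optimal coupling shows that $\nabla\hat{\mathcal F}\to\nabla\mathcal F$ locally uniformly. In particular, $\mathcal E\to0$.

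Appendix A uses only the first two moments of $z$, so it also applies to the infinite-particle flow, with $\mathcal E=0$. By Theorem 1(a), all the parameter trajectories lie in one compact set. Grönwall's lemma then gives their convergence on each interval $[0,t_1]$.

For $t\ge t_1$, both Gaussians are uniformly close to $q_\star$ when $t_1$ and $N$ are large, by Theorem 1(a) and $\Delta\ge\alpha W^2/2$. The proof is completed by $W_2(\hat q^t,\mathcal N(m^t,C^t))\le\|\Gamma^t\|\epsilon_N$. □

## Appendix D. Proof of Theorem 2: Rate for Gaussian Targets

Let $E=C^{-1}-\Lambda$. Then $A=I-\Lambda C=EC$ and $\dot C=AC+CA^\top$, so
$$\dot E=-C^{-1}EC-CEC^{-1}.$$
In an eigenbasis of $C$, with eigenvalues $c_j$,
$$\frac d{dt}|E|^2=-2\sum_{j,k}\Big(\frac{c_j}{c_k}+\frac{c_k}{c_j}\Big)E_{jk}^2\le-4|E|^2 .\qquad\square$$

## Appendix E. Proof of Theorem 3: The Lower Bound

### E.1. The Target

Write $x=(x_1,y)$ with $y\in\mathbb R^d$ and $d=D-1$. In this appendix, $x_1$ denotes the first coordinate. Let $n=\lfloor d/2\rfloor$ and $S=\operatorname{diag}(I_n,-I_n,0_{d-2n})$. Fix a $C^3$ piecewise polynomial $\chi$ that equals $1$ on $(-\infty,100]$ and $0$ on $[200,\infty)$. Set
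$$\varphi(x)=\tfrac12|x|^2+\gamma\,x_1\,(y^\top Sy)\,\chi(|x|^2/D),\qquad \gamma=c_0\delta_0/\sqrt D .$$
The perturbation equals $c_0\delta_0D\,\psi(x/\sqrt D)$, where $\psi(x)=x_1(y^\top Sy)\chi(|x|^2)$ satisfies $\|\nabla^2\psi\|\le K$. For a small universal $c_0\le1$, we get $\|\nabla^2\varphi-I\|\le\delta_0/4$. Thus $\kappa\le2$ and $\delta\le\delta_0$.

The perturbation changes sign under $x\mapsto-x$, under $x_1\mapsto-x_1$, and under exchange of the two blocks of $y$. It is therefore orthogonal under $\mathcal N(0,I)$ to all polynomials of degree at most two. Integration by parts verifies (1), so $q_\star=\mathcal N(0,I)$.

### E.2. Third Moments in Every Direction

For a symmetric matrix $X$, define the seminorm
$$\operatorname{spr}X=\min_{a\in\mathbb R}\|X-aI\|_{\rm nuc},$$
where $\|\cdot\|_{\rm nuc}$ is the nuclear norm. The minimum is attained at a median eigenvalue. In dimension $d$, $\operatorname{spr}X$ is thus the sum of the $n$ largest eigenvalues minus the sum of the $n$ smallest.

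Compression to a subspace cannot increase $\operatorname{spr}$. In codimension two, it decreases $\operatorname{spr}$ by at most $16\|X\|$. Indeed, for $|a|\le\|X\|$, the part of $X-aI$ that is removed has rank at most $4$ and norm at most $4\|X\|$.

For a unit vector $u$, let $w_i=u^\top(\xi_i-\bar\xi)$, and let $\zeta_i$ be the projection of $\xi_i$ onto $u^\perp$. Define the operator $X(u)=\hat{\mathbb E}[w\,\zeta\zeta^\top]$ on $u^\perp$, and put $\nu=D^{3/2}/\sqrt N$.

**Lemma A4.** *There is a universal $c_1>0$ such that, for $KD\le N\le e^{c\sqrt D}$, with probability at least $1-Ke^{-cD}$, all unit vectors $u$ satisfy*
$$\operatorname{spr}X(u)\ge c_1\nu,\qquad\|X(u)\|_{\rm nuc}\le3\nu,\qquad\|X(u)\|\le c_1\nu/32 .$$

**Proof.** The range of $N$ is empty unless $D$ is large. With the stated probability,
$$\max_i|\xi_i|\le2\sqrt D,\qquad\text{and}\qquad \hat{\mathbb E}w^2\le4,\quad\hat{\mathbb E}|w|\ge\tfrac12\quad\text{for all }u.\tag{A12}$$
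The first two bounds follow from Gaussian concentration and (A8). For the third, consider $\sup_u|\hat{\mathbb E}|u^\top\xi|-\sqrt{2/\pi}|$. It is $N^{-1/2}$-Lipschitz in the sample, and its mean is at most $K\sqrt{D/N}$ by symmetrization and contraction [15].

*Expectations.* Fix $u$ and condition on weights satisfying (A12). The $\zeta_i$ are independent standard Gaussians in $u^\perp$. Since $\sum_i w_i=0$, we have $X=N^{-1}\sum_iw_iY_i$ with $Y_i=\zeta_i\zeta_i^\top-I$. Thus $\mathbb E|X|^2\le4D^2/N$, which gives
$$\mathbb E\|X\|_{\rm nuc}\le2\nu,\qquad\mathbb E\|X\|\le2\nu/\sqrt D .$$
Let $\epsilon_i$ be independent random signs and $Y=\sum_i\epsilon_iY_i$. Symmetrization, followed by Jensen's inequality over permutations of the weights, gives
$$\mathbb E\operatorname{spr}X\ge\frac1{2N}\,\mathbb E\operatorname{spr}\sum_i\epsilon_i|w_i|Y_i\ge\frac1{4N}\,\mathbb E\operatorname{spr}Y .$$
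Write $Y^\circ$ for the traceless part of $Y$. For every $a$ we have $|Y^\circ|^2=\langle Y^\circ,Y-aI\rangle$, so $|Y^\circ|^2\le2\|Y\|\operatorname{spr}Y$.

Since $|Y_i^\circ|=|\zeta_i|^2\sqrt{1-1/d}$, the Khintchine–Kahane inequality [15] gives $\mathbb E|Y^\circ|\ge cD\sqrt N$. The Gaussian covariance estimate [14] gives $\mathbb E\|Y\|\le2\mathbb E\|\sum_iY_i\|\le K\sqrt{ND}$. By Cauchy–Schwarz,
$$\mathbb E\operatorname{spr}Y\ge\frac{(\mathbb E|Y^\circ|)^2}{2\,\mathbb E\|Y\|}\ge cD^{3/2}\sqrt N .$$
So $\mathbb E\operatorname{spr}X\ge2c_1\nu$ for a universal $c_1\in(0,1]$.

*Uniformity.* All three seminorms are dominated by the nuclear norm. As functions of $(\zeta_i)$, they therefore have gradients of length at most $2N^{-1}(\sum_iw_i^2|\zeta_i|^2)^{1/2}$. For $p\ge D$, this quantity has $L^p$ norm at most $K\sqrt{p/N}$. By (A7) and Markov's inequality, each seminorm is within $Kp/\sqrt N$ of its conditional mean, except with probability $e^{-p}$.

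Take $p=2D\log(3N)$ and a union bound over a $1/N$-net of at most $(3N)^D$ unit vectors. If the constant in $N\le e^{c\sqrt D}$ is small enough, the deviation is at most $c_1\nu/64$.

Any other $u$ is carried to a net point by a rotation within $1/N$ of the identity. By (A12), the corresponding operators, identified through this rotation, differ in nuclear norm by at most $KD^{3/2}/N\le c_1\nu/64$. □

### E.3. Convergence to a Second-Order Critical Point

The function $\hat{\mathcal F}$ is $C^3$. It is definable in the o-minimal structure $\mathbb R_{\exp}$, being the sum of a semialgebraic function and a logarithm of one. Let $\hat{\mathcal F}^\infty$ be its limit along the trajectory.

Kurdyka's inequality [16] provides an increasing $\Psi\ge0$ such that $\Psi'(\hat{\mathcal F}-\hat{\mathcal F}^\infty)|\nabla\hat{\mathcal F}|\ge1$ on the initial sublevel set, wherever $\hat{\mathcal F}-\hat{\mathcal F}^\infty$ is positive and small. On this compact set, $\mathcal D$ is at least a constant times $|\nabla\hat{\mathcal F}||\dot\theta|$. Differentiating $\Psi(\hat{\mathcal F}-\hat{\mathcal F}^\infty)$ shows that the trajectory has finite length, so it converges.

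For a $C^1$ self-map with everywhere invertible derivative, the points converging to fixed points that have a multiplier of modulus above $1$ form a null set [17]. Apply this to the time-one map of (3), on the open set of configurations with invertible covariance.

At an equilibrium, the linearization in the invariant directions $(m,\Gamma)$ is minus a positive definite operator times $\nabla^2\hat{\mathcal F}$. A negative eigenvalue of the Hessian therefore produces such a multiplier. The initial configuration has a density, so almost surely the limit satisfies
$$\nabla\hat{\mathcal F}=0,\qquad\nabla^2\hat{\mathcal F}\succeq0 .$$

### E.4. The Bias at the Limit

Let $\xi_i$ be the standardized initial particles, and let $r_0$ be a small universal constant, chosen below in terms of $c_1$. Enlarging $K$, we may work on the event that Lemma A4, (A12) and $\|\hat\Sigma-I\|\le r_0$ all hold. Suppose that the limit has $|m|+\|C-I\|\le r_0$, since otherwise the first alternative holds.

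The limiting particles have the form $m+\tilde\Gamma(\xi_i-\bar\xi)$, with $C=\tilde\Gamma\hat\Sigma\tilde\Gamma^\top$. Hence $\|\tilde\Gamma\tilde\Gamma^\top-I\|\le Kr_0$. All particles then have norm at most $9\sqrt D$, where the cutoff is inactive.

Let $M=\hat{\mathbb E}[x_1yy^\top]$. Stationarity implies $\hat{\mathbb E}[\nabla\varphi(x)x^\top]=I$, whose diagonal blocks are
$$\hat{\mathbb E}x_1^2+\gamma\operatorname{tr}(SM)=1,\qquad\hat{\mathbb E}yy^\top+2\gamma SM=I.\tag{A13}$$

Rotating the $y$-coordinates of all particles by $O$ changes $\hat{\mathcal F}$ only through $\gamma\operatorname{tr}(SOMO^\top)$, the function studied by Brockett [18]. Its first derivative vanishes at $O=I$, so $S$ and $M$ commute. Let $s_j,\mu_j$ be their eigenvalues in a common eigenbasis. A rotation by an angle $\phi$ in the $(j,k)$ plane changes the trace by $-(s_j-s_k)(\mu_j-\mu_k)\sin^2\phi$. The second-order condition thus forces the two spectra into opposite order, so $\operatorname{tr}(SM)=-\operatorname{spr}M$. By (A13),
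$$\gamma\operatorname{spr}M=C_{11}+m_1^2-1 .$$

Now let $M_0=\hat{\mathbb E}[(x_1-m_1)yy^\top]$. By (A13), $M_0=M-m_1I+2\gamma m_1SM$. Moreover, $\|M\|_{\rm nuc}\le\hat{\mathbb E}[|x_1||y|^2]\le KD$ and $\gamma^2D\le1$. Therefore
$$\gamma\operatorname{spr}M_0\le K\big(|C_{11}-1|+|m_1|\big).\tag{A14}$$

It remains to bound $\operatorname{spr}M_0$ from below. Let $a^\top$ be the first row of $\tilde\Gamma$, let $\tilde\Gamma_y$ be its other rows, and take $u=a/|a|$. For particle $i$,
$$x_1-m_1=|a|w_i,\qquad y=(m_y-\tilde\Gamma_y\bar\xi)+(u^\top\xi_i)\,\tilde\Gamma_yu+\tilde\Gamma_y\zeta_i .$$
Choose a $(d-2)\times d$ matrix $Z$ whose rows are orthonormal and orthogonal to both $m_y-\tilde\Gamma_y\bar\xi$ and $\tilde\Gamma_yu$. With $J=Z\tilde\Gamma_y$, we have $Ju=0$ and
$$ZM_0Z^\top=|a|\,JX(u)J^\top,\qquad\|JJ^\top-I\|\le Kr_0 .$$
Replacing $J$ by $(JJ^\top)^{-1/2}J$ turns $JX(u)J^\top$ into a codimension-two compression of $X(u)$. The replacement costs at most $Kr_0\|X(u)\|_{\rm nuc}$ in nuclear norm. By Lemma A4, for small $r_0$,
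$$\operatorname{spr}M_0\ge|a|\big(c_1\nu-c_1\nu/2-Kr_0\nu\big)\ge c\nu .$$
With (A14), this gives
$$|m_1|+|C_{11}-1|\ge c\gamma\nu\ge c\,\delta_0D/\sqrt N .$$
The bound on the free energy follows from $\Delta\ge\frac\alpha2\big(|m|^2+|C^{1/2}-I|^2\big)$. □
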